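\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Is One Noisy Direction Enough?\\
The Price of Degeneracy in Kramers' Law\\ for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
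\maketitle

\begin{abstract}
Barbieri, Bonforte and Ibarrondo proved that the diffusion model of stochastic
gradient descent (SGD) leaves a bounded domain in mean time at most of order
$e^{c/\varepsilon^2}$, provided that the gradient noise has variance at least
$\beta$ in one fixed direction. For elliptic noise, Kramers' law bounds the
exponent $c$ by $h/\beta$, where $h$ is the depth of the well. We determine how
much larger the exponent can be when the noise is degenerate and the well is
convex, in terms of the condition number $\kappa$ and the dimension $d$.

Under their hypothesis the worst factor is of order $\sqrt\kappa$, and it occurs
for a quadratic loss in the plane. In that example their exponent is optimal up
to a numerical constant. The answer changes if the noise contains a component
acting along a fixed line, as every nonzero constant noise does. The worst factor
is then $(\frac14+o(1))\log\kappa$, and two training samples suffice to attain it.
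In fixed dimension the factor stays bounded over all convex wells, however badly
conditioned, and its supremum lies between $d$ and $Cd\log^2(2d)$.

The lower bounds come from explicit examples. The upper bounds rest on a
monotonicity formula for forced gradient flows and on a cutting-plane argument
for their future gradients.
\end{abstract}

{\small
\noindent{\sc Keywords:} stochastic gradient descent, mean exit time, degenerate
diffusion, Kramers' law, convex gradient flow, minimal control energy.

\noindent{\sc MSC2020 Classification.} Pri: 60J60, 60F10, 35J70.\quad
Sec: 68T07, 90C25, 93B03.}

\section{Introduction}

Stochastic gradient descent minimizes a loss $L=\frac1N\sum_{i=1}^NL_i$ on $\R^d$
by following the gradients of randomly chosen sample losses $L_i$. The sampling
noise lets the parameters leave a well in which gradient descent would remain.
The time this takes is usually estimated by Kramers' law \cite{Kramers}: its
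logarithm is the depth of the well divided by the intensity of the noise,
whatever the shape of the well.

That law concerns noise acting in all directions, whereas the covariance of the
SGD noise has rank less than $N$. Barbieri, Bonforte and Ibarrondo \cite{BBI}
showed that a single non-degenerate direction already gives an exponential upper
bound on the Mean Exit Time (MET). Their exponent, however, does not involve the
depth. It involves the largest slope and the radius of the well, and it can be
arbitrarily large for wells of a given depth.

In this paper we ask how far this bound can be moved towards Kramers' law. We
work with convex wells and distinguish two meanings of ``one noisy direction'',
which lead to very different answers. Section \ref{sec:slow} constructs wells
from which the escape is slow. Sections \ref{sec:kappa} and \ref{sec:dim} show
that no convex well is substantially slower, first for a given condition number
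and then for a given dimension. Section \ref{sec:open} lists what remains open.
The Appendix proves two standard lemmas that turn deterministic estimates into
bounds on the MET.

\subsection{Main results}

As in \cite{BBI,LTE}, SGD is modelled by the It\^o equation
\begin{equation}\label{SDE}
\mathrm{d}X_t=-\nabla L(X_t)\dd t+\sqrt2\,\varepsilon\,\Sigma(X_t)\dd W_t .
\end{equation}
Here $2\varepsilon^2$ is the learning rate divided by the batch size, and
$\Sigma\in\R^{d\times N}$ has columns $(\nabla L_i-\nabla L)/\sqrt N$. Thus
$Q=\Sigma\Sigma^T$ is the covariance of the sample gradients, and the generator is
\[
\A w=\varepsilon^2\tr(QD^2w)-\nabla L\cdot\nabla w .
\]
Throughout, \emph{the gradients $\nabla L_i$ are Lipschitz on $\R^d$, and $L$ is
convex with a unique minimum at $0$}. We subtract a constant so that $L(0)=0$.
The well of depth $h>0$, its largest slope and its radius are
\[
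\Omega=\{L<h\},\qquad M=\max_{\overline\Omega}|\nabla L|,\qquad
R=\max_{x\in\overline\Omega}|x| .
\]
Let $\tau^x$ be the exit time from $\Omega$ when $X_0=x$. It depends only on the
coefficients in $\Omega$, so our results also cover any well of a non-convex loss
on which that loss coincides with such an $L$. We study the \emph{exit exponents}
\[
\Ex^-=\liminf_{\varepsilon\to0}\,\varepsilon^2\log\EE[\tau^0]
\ \le\
\Ex^+=\limsup_{\varepsilon\to0}\,\varepsilon^2\log\sup_{x\in\Omega}\EE[\tau^x].
\]
We say that $L$ has \emph{condition number at most $\kappa$} if it is
$\lambda$-convex with $\lambda>0$ and $\nabla L$ is $\Lambda$-Lipschitz with
$\Lambda\le\kappa\lambda$. Then $M^2\le2\Lambda h$ and $R^2\le2h/\lambda$, so that
\begin{equation}\label{MR}
h\le MR\le2\sqrt\kappa\,h .
\end{equation}
The first inequality holds for every well.

If $Q\ge\beta I$, then $\Ex^+\le h/\beta$, with equality for $Q=\beta I$
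\cite{FW}. We compare this classical case with two weaker hypotheses, in which
$v$ is a fixed unit vector and $\beta>0$:
\begin{align}
v^TQ(x)v&\ge\beta&&\text{for all }x\in\Omega,\tag{H1}\label{H1}\\
Q(x)&\ge\beta\,v\otimes v&&\text{for all }x\in\Omega.\tag{H2}\label{H2}
\end{align}
Hypothesis \eqref{H1} says that the coordinate $v\cdot X_t$ always fluctuates.
The stronger hypothesis \eqref{H2} says that part of the noise acts exactly along
$v$. Under \eqref{H1}, and assuming that the MET is a viscosity solution of its
equation, \cite[Theorem 1.5]{BBI} states that
\begin{equation}\label{BBIbound}
\EE[\tau^x]\le\frac1M\Big(e^{2M(R+1)^2/(\beta\varepsilon^2)}-1\Big).
\end{equation}

\begin{center}
\textbf{Q1: Can the exponent in \eqref{BBIbound} be replaced by a multiple of the depth?}
\end{center}

It cannot, even for a quadratic loss in two dimensions.

\begin{teo}[The exponent under \eqref{H1}]\label{thm:H1}
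\leavevmode
\begin{enumerate}
\item[i)] Under \eqref{H1} we have $\Ex^+\le MR/\beta$. If $L$ has condition
number at most $\kappa$, this is at most $2\sqrt\kappa\,h/\beta$.
\item[ii)] Let $d\ge2$, $\kappa\ge1$, $\beta>0$ and $\gamma\in(0,1)$. There are
six smooth sample losses whose mean $L$ is quadratic with condition number
$\kappa$, and a unit vector $v$, such that $v^TQv\equiv\beta$ and
$\tr Q\equiv2\beta$. The well of depth $h=1/2$ has $R=1$, $M=\sqrt\kappa$ and
\[
\Ex^-\ge(1-\gamma)\frac{MR}{4\beta}=(1-\gamma)\,\frac{\sqrt\kappa}{2}\,\frac h\beta .
\]
If $\beta$ is small enough, all six sample losses are strongly convex.
\end{enumerate}
\end{teo}

Part i) is a minor variant of \eqref{BBIbound}, and the new statement is ii). In
that example the exponent in \eqref{BBIbound} equals $8M/\beta$, so its constant
cannot be lowered by a factor larger than $32$.

The example uses a noise whose direction depends on the position. For constant
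$Q$, hypothesis \eqref{H1} implies \eqref{H2} with the same $\beta$, once $v$ is
replaced by a leading eigenvector. This leads to the second question.

\begin{center}
\textbf{Q2: Does Kramers' law return when the noisy direction is fixed?}
\end{center}

The answer is again no, but the discrepancy is now only logarithmic.

\begin{teo}[Lower bound for constant noise]\label{thm:lower}
Let $d\ge1$, $\beta>0$, $\gamma\in(0,1/2)$ and $\kappa>1+d/\gamma^2$. There are a
loss $L$ with condition number at most $\kappa$ and a unit vector $v$ with the
following property. For the two sample losses $L(x)\pm\sqrt\beta\,v\cdot x$, which
give $Q\equiv\beta\,v\otimes v$, the well of depth $h=1$ satisfies
\[
\Ex^-\ge(1-2\gamma)\,\frac h\beta\;d\,
\tanh\Big(\frac1{4d}\log\frac{\gamma^2(\kappa-1)}{d}\Big).
\]
\end{teo}

\begin{teo}[Dimension-free upper bound]\label{thm:kappa}
Under \eqref{H2}, for every $\gamma\in(0,1/3)$,
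\[
\Ex^+\le\frac h\beta\Big(\frac14+\frac1{2(1-3\gamma)}\log\frac{MR}{\gamma^2h}\Big).
\]
\end{teo}

Thus, when $MR/h$ is large, \eqref{H2} replaces the product $MR$ by about
$\frac h2\log(MR/h)$. The lower bound of Theorem \ref{thm:lower} never exceeds
$dh/\beta$, which suggests that the shape of the well might be removed from the
estimate altogether.

\begin{center}
\textbf{Q3: In a given dimension, does the depth alone control the exit time?}
\end{center}

\begin{teo}[Shape-free upper bound]\label{thm:dim}
There is a universal constant $C$ such that, under \eqref{H2}, every convex well
in $\R^d$ satisfies
\[
\Ex^+\le C\,d\log^2(2d)\,\frac h\beta .
\]
\end{teo}

To put the last three theorems together, let $K(d,\kappa)$ be the supremum of
$\beta\Ex^+/h$ over all problems in $\R^d$ that satisfy \eqref{H2} and have
condition number at most $\kappa$. Let $K(d,\infty)$ be the same supremum with
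no restriction on the conditioning.

\begin{cor}[The price of degeneracy]\label{cor}
As $\kappa\to\infty$, uniformly in $d\ge(\log\kappa)^{3/2}$,
\[
K(d,\kappa)=\tfrac14\log\kappa+O(\log\log\kappa).
\]
For every $d\ge1$,
\[
d\le K(d,\infty)\le C\,d\log^2(2d).
\]
\end{cor}

The worst values of $\beta\Ex^\pm/h$ are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Noise & given $\kappa$, any $d$ & given $d\ge2$, any $\kappa$\\ \hline
$Q\ge\beta I$ (classical) & $1$ & $1$\\
$Q\ge\beta\,v\otimes v$ & $(\frac14+o(1))\log\kappa$ & between $d$ and $Cd\log^2(2d)$\\
$v^TQv\ge\beta$ & between $\frac12\sqrt\kappa$ and $2\sqrt\kappa$ & $+\infty$
\end{tabular}
\end{center}

\begin{rem}
The proofs of the upper bounds use only that $\Sigma$ is Lipschitz. They apply,
in particular, when artificial noise is added to SGD. The Noisy SGD of \cite{BBI}
adds it in all $d$ directions. Adding it along one arbitrary line already gives
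\eqref{H2}, and hence Theorems \ref{thm:kappa} and \ref{thm:dim}. No H\"ormander
condition and no regularity of the MET are needed.
\end{rem}

\noindent\textbf{Notation:} $B_r$ is the closed ball of radius $r$ centred at the
origin, and $|\N|$ is the volume of a set $\N$. Logarithms are natural unless a
base is shown.

\subsection{Related work on exit times and convex gradient flows}

For elliptic noise the exit exponent is the minimum of the Freidlin--Wentzell
quasi-potential on the boundary \cite{FW}. This theory was applied to the SGD
diffusion by Hu, Li, Li and Liu \cite{HLLL}, and was extended to the discrete
iteration by Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM}. Both works
assume a positive definite covariance. Barrier heights also govern certain
non-reversible \cite{LMN} and kinetic \cite{HHS} dynamics, where the structure of
the equation provides the quasi-potential explicitly. Equation \eqref{SDE} has no
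such structure in general. That one non-degenerate coordinate makes the MET
finite is classical \cite[Section 5.7]{KS}. The quantitative estimate
\eqref{BBIbound} is the closest predecessor of our results.

The link between exit times and minimal control energy is also classical, see
Zabczyk \cite{Zabczyk}. For $L=\frac12x^THx$ and constant $Q$ it reduces the
problem to the Lyapunov equation $HG+GH=2Q$. In the controllable case the
exponent is $h/\lambda_{\max}(HG)$, which is at most $dh/\tr Q$ because
$\tr(HG)=\tr Q$. A factor $\log\kappa$ is familiar there too, from Penzl's bounds
on the eigenvalue decay of $G$ \cite{Penzl}. These arguments rely on linearity.
We know of no earlier bounds of this type for general convex losses. Remark
\ref{rem:quad} shows that quadratic losses do not attain the constant $\frac14$.

A related deterministic question is the length of gradient curves. Gupta,
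Balakrishnan and Ramdas \cite{GBR} found the order
$\min\{\sqrt d,\sqrt{\log\kappa}\}$ for quadratic functions, while the bounds they
give for general convex functions are exponential in $d$. Our second example
shares with theirs the idea of giving each coordinate its own scale.

We borrow some further tools. The decrease of speed along a convex gradient flow
is classical \cite{Brezis}, and Lemma \ref{lem:mono} is a version of it with a
variable force. Huber functions are well known as extremal examples in
optimization \cite{DT}. The oscillating sample losses of Section \ref{sec:H1}
are Nash's spirals \cite{Nash}. Volume is the standard potential of cutting-plane
methods. It was used to obtain a nearly linear bound for chasing nested convex
bodies in \cite{ABCGL}, where, as here, the cuts must cross a direction in which
the body is not thin.

\section{Analysis of two slow wells}\label{sec:slow}

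Both examples are certified by a subsolution of the Hamilton--Jacobi equation of
the quasi-potential. The following standard criterion is proved in the Appendix.

\begin{lem}\label{lem:sub}
Let $V\in C^2(\R^d)$ satisfy $V(0)=0$ and $\min_{\partial\Omega}V>0$. Assume that
\begin{equation}\label{HJ}
\nabla V^TQ\,\nabla V\le\nabla L\cdot\nabla V\qquad\text{in }\overline\Omega,
\end{equation}
and that $\nabla L\cdot\nabla V>0$ at every point of $\overline\Omega$ where
$V>0$. Then $\Ex^-\ge\min_{\partial\Omega}V$.
\end{lem}

An example in a given dimension yields one in every higher dimension. It suffices
to add $\frac\lambda2|x'|^2$ to all sample losses, where $x'$ denotes the new
coordinates. Starting from the origin these stay at zero, so $\tau^0$ is unchanged.

\subsection{A noise that turns: proof of Theorem \ref{thm:H1}}\label{sec:H1}

\noindent{\it Proof of i).} Let $\mu=M/(\beta\varepsilon^2)+1/R$ and
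$w(x)=\cosh(\mu\,v\cdot x)$. By \eqref{H1},
\[
\A w\ge\mu(\varepsilon^2\beta\mu-M)\,w\ge M/R\qquad\text{in }\Omega.
\]
Dynkin's formula at time $t\wedge\tau^x$ gives, as $t\to\infty$,
$\EE[\tau^x]\le\frac RM\cosh\big(1+\frac{MR}{\beta\varepsilon^2}\big)$. We
conclude with \eqref{MR}.\qed

\medskip
For ii) we take a narrow valley. On its floor the noise acts only across the
valley, and high on its sides only along it. To reach an end of the valley the
process has to travel along a side, against the strong force pulling it down.

\medskip
\noindent{\it Proof of ii).} It is enough to treat $d=2$. Put
$\xi=\sqrt\kappa\,x_2$ and $L=\frac12(x_1^2+\xi^2)$. For $h=1/2$ we have $R=1$ and
$M=\sqrt\kappa$.

\smallskip
\noindent{\bf Step 1.} {\it The sample losses.} Fix $0<r_1<r_2<r_3<1$. Let
$\alpha=\alpha(x_2)$ be smooth, equal to $0$ for $|\xi|\le r_1$ and to $\pi/2$ for
$|\xi|\ge r_2$. Choose $\omega>\max|\alpha'|$ and set
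\[
f_1=\frac{\sin\alpha\,\cos(\omega x_1)}{\omega},\qquad
f_2=\frac{\sin\alpha\,\sin(\omega x_1)}{\omega},\qquad
f_3=\int_0^{x_2}\cos\alpha(s)\sqrt{1-\frac{\alpha'(s)^2}{\omega^2}}\dd s .
\]
Differentiating, we find
$\sum_k\nabla f_k\otimes\nabla f_k=\operatorname{diag}(\sin^2\alpha,\cos^2\alpha)$.
The six losses $L\pm\sqrt{6\beta}\,f_k$ thus have mean $L$ and covariance
\[
Q=2\beta\operatorname{diag}(\sin^2\alpha,\cos^2\alpha).
\]
Hence $\tr Q=2\beta$, and $v^TQv=\beta$ for $v=(1,1)/\sqrt2$. The $f_k$ have
bounded Hessians, so the sample losses are strongly convex for small $\beta$.

\smallskip
\noindent{\bf Step 2.} {\it The subsolution.} Let $p=\sqrt\kappa\,r_1/2$ and
$\nu>0$. Define $V=\beta^{-1}(\phi(x_1)+\psi(x_2))$, where
\[
\phi=p\Big(\sqrt{x_1^2+\nu^2}-\nu\Big),\qquad
\psi=\frac{\xi^2}4+p\,\frac{(|\xi|-r_2)_+^3}{(r_3-r_2)^3}.
\]
Where $\sin\alpha\ne0$ we have $|\xi|\ge r_1$, so
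$(\phi')^2\le p^2\le\kappa\xi^2/4$. Where $\cos\alpha\ne0$ we have $|\xi|\le r_2$,
so $(\psi')^2=\kappa\xi^2/4$. Consequently
\[
\beta\,\nabla V^TQ\,\nabla V=2\sin^2\alpha\,(\phi')^2+2\cos^2\alpha\,(\psi')^2
\le\frac{\kappa\xi^2}2\le x_1\phi'+\kappa x_2\psi'=\beta\,\nabla L\cdot\nabla V ,
\]
and the right-hand side is positive away from the origin.

On $\partial\Omega$, either $|\xi|\ge r_3$, in which case $\psi\ge p$, or
$|x_1|\ge\sqrt{1-r_3^2}$. Lemma \ref{lem:sub} gives
\[
\Ex^-\ge\frac{\sqrt\kappa\,r_1}{2\beta}\Big(\sqrt{1-r_3^2}-\nu\Big).
\]
This exceeds $(1-\gamma)\sqrt\kappa/(4\beta)$ if $r_1$ and $r_3$ are close to
$1/\sqrt2$ and $\nu$ is small.\qed

\subsection{A constant noise: proof of Theorem \ref{thm:lower}}

The loss is now a smoothed weighted $\ell^1$ norm with geometrically decreasing
weights, and the noise pushes all coordinates equally. A push of a given strength
hardly moves the coordinates with much larger weights. It does move those with
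much smaller weights, but they contribute little to the loss. Only a few
coordinates are raised efficiently at any one time.

\medskip
\noindent{\bf Step 1.} {\it The loss.} Define $q\in(0,1)$ by
$q^{-2d}=\gamma^2(\kappa-1)/d$, and put
\[
a_j=q^j\quad(1\le j\le d),\qquad\lambda=2\gamma q^{2d},\qquad\mu=\frac{2d}\gamma,
\qquad v=\frac{(1,\dots,1)}{\sqrt d}.
\]
Let
\[
L(x)=\sum_{j=1}^d\int_0^{|x_j|}\min\{\mu s,a_j\}\dd s+\frac\lambda2|x|^2 .
\]
Its condition number is at most $1+\mu/\lambda=\kappa$. Write
$S=\sum_ja_j|x_j|$. Since $|x|\le q^{-d}S$, we have $L\le S+\gamma S^2$. Therefore
\begin{equation}\label{Sbound}
S\ge1-\gamma\qquad\text{on }\partial\Omega=\{L=1\}.
\end{equation}

\noindent{\bf Step 2.} {\it The subsolution.} Let $\chi$ be smooth and
nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set
\[
V_0(x)=\sum_{j=1}^da_j\int_0^{|x_j|}\chi(\mu s/a_j)\dd s,\qquad
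t_j=\chi(\mu|x_j|/a_j)\in[0,1].
\]
The function $V_0$ is smooth, with $\partial_jV_0=t_ja_j\operatorname{sign}x_j$.
If $t_j>0$, then $\mu|x_j|>a_j$, so that
$\operatorname{sign}(x_j)\,\partial_jL\ge a_j$. Hence
\[
\nabla L\cdot\nabla V_0\ge\sum_jt_ja_j^2 ,
\]
and this is positive wherever $V_0>0$. On the other hand,
\[
d\,(v\cdot\nabla V_0)^2\le\Big(\sum_jt_ja_j\Big)^2
\le\sum_jt_ja_j\Big(a_j+2\sum_{i>j}a_i\Big)
\le\frac{1+q}{1-q}\sum_jt_ja_j^2 .
\]
It follows that $V=\frac d\beta\,\frac{1-q}{1+q}\,V_0$ satisfies \eqref{HJ} for
$Q=\beta\,v\otimes v$.

Finally, $V_0\ge S-2\sum_ja_j^2/\mu\ge S-\gamma$. By \eqref{Sbound} and Lemma
\ref{lem:sub},
\[
\Ex^-\ge(1-2\gamma)\,\frac d\beta\,\frac{1-q}{1+q}.
\]
This is the claim, because $\frac{1-q}{1+q}=\tanh(\frac12\log\frac1q)$.\qed

\begin{rem}
In this example $D^2L(0)$ is a multiple of the identity. The quadratic
approximation of $L$ at its minimum thus predicts exactly the Kramers exponent
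$h/\beta$. It underestimates the true exponent by a factor as close to $d$ as we
like.
\end{rem}

\section{Analysis of the forced gradient flow}\label{sec:kappa}

Under \eqref{H2}, the noise can imitate any force directed along $v$. We
therefore consider
\begin{equation}\label{ODE}
\dot z=-\nabla L(z)+u(t)\,v,
\end{equation}
where the \emph{control} $u$ is real, bounded and measurable. Its \emph{cost} is
$\int u^2\dd t$. Let
\[
\Cost(h)=\inf\Big\{\int_0^Tu^2\dd t\ :\ T>0,\ z\text{ solves \eqref{ODE}},\
z(0)=0,\ L(z(T))\ge h\Big\}.
\]
The second standard lemma, also proved in the Appendix, reduces our upper bounds
to estimates of $\Cost$.

\begin{lem}\label{lem:control}
Under \eqref{H2}, $\Ex^+\le\Cost(h')/(4\beta)$ for every $h'>h$.
\end{lem}

Multiplying \eqref{ODE} by $\dot z$ gives the energy identity
\begin{equation}\label{energy}
u\,v\cdot\dot z=\frac{\mathrm d}{\mathrm dt}L(z)+|\dot z|^2 .
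\end{equation}
The work of the force is thus partly stored in the loss and partly dissipated.
For $u>0$ we follow the \emph{normalized velocity}
\[
y=\frac{\dot z}u=v-\frac{\nabla L(z)}u .
\]

\begin{lem}[Monotonicity formula]\label{lem:mono}
If $u$ is positive and $C^1$ on a time interval, then almost everywhere on it
\[
\frac{\mathrm d}{\mathrm dt}|y|^2\le\frac{2\dot u}{u^3}\,
\frac{\mathrm d}{\mathrm dt}L(z).
\]
In particular, $|y|$ is nonincreasing when $u$ is constant, and $L(z)-A|y|^2$ is
nondecreasing when $\dot u=u^3/(2A)$ for a constant $A>0$.
\end{lem}

\begin{proof}
The function $g(t)=\nabla L(z(t))$ is locally Lipschitz, and so is $y$. Since
$\nabla L$ is monotone, $\dot g\cdot\dot z\ge0$ wherever $\dot g$ exists. At such
times,
\[
\frac12\frac{\mathrm d}{\mathrm dt}|y|^2
=\frac{\dot z}u\cdot\Big(-\frac{\dot g}u+\frac{\dot u}{u^2}\,g\Big)
\le\frac{\dot u}{u^3}\,g\cdot\dot z.\qedhere
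\]
\end{proof}

A weak force is soon balanced by the well, and then $|y|$ is close to $0$.

\begin{lem}\label{lem:start}
Let $\gamma>0$. Starting from $0$, apply the constant control $u_0=\gamma h/R$
until its cost equals $h$. If the final point is in $\Omega$, then
$|y|^2\le\gamma$ there.
\end{lem}

\begin{proof}
Let $T$ be the final time. By Lemma \ref{lem:mono} and \eqref{energy},
\[
h|y(T)|^2\le\int_0^T|\dot z|^2\dd t\le u_0\,v\cdot z(T)\le\gamma h.\qedhere
\]
\end{proof}

For a force much larger than $M$, instead, $|y|$ is close to $1$. If we pass from
the weak force to the strong one at the rate $\dot u=u^3/(2A)$, the monotonicity
formula forces the loss to grow by almost $A$.

\medskip
\noindent{\it Proof of Theorem \ref{thm:kappa}.} Let $A=h/(1-3\gamma)$. Use the
control of Lemma \ref{lem:start}, reset the clock, and continue with
\[
u(t)=(u_0^{-2}-t/A)^{-1/2}
\]
until $u$ reaches $u_1=M/\gamma$. Note that $u_1>u_0$, because $h\le MR$. Since
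$\dot u=u^3/(2A)$, this second phase costs $2A\log(u_1/u_0)$.

Suppose that $z$ stays in $\Omega$ during both phases. Then $|y|^2\le\gamma$ at
the beginning of the second phase, and $|y|^2\ge(1-\gamma)^2>1-2\gamma$ at its
end. By Lemma \ref{lem:mono} the final loss exceeds $A(1-3\gamma)=h$, a
contradiction. Hence
\[
\Cost(h)\le h+\frac{2h}{1-3\gamma}\log\frac{MR}{\gamma^2h}.
\]
Apply this at a depth $h'>h$, use Lemma \ref{lem:control}, and let
$h'\downarrow h$. The slopes and radii converge to $M$ and $R$, because the
compact sets $\{L\le h'\}$ decrease to $\overline\Omega$.\qed

\begin{rem}[Quadratic wells are not the slowest]\label{rem:quad}
Let $L=\frac12\sum_j\lambda_jx_j^2$ with $\lambda\le\lambda_j\le\kappa\lambda$.
Put $T=(\log\kappa)/\lambda$ and $s_0=1/(\lambda\kappa\log\kappa)$. Take
$u(T-s)=cs^{-1/2}$ for $s_0\le s\le T$, and $u=0$ otherwise. Then
\[
L(z(T))=\frac{c^2}2\sum_jv_j^2
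\Big(\int_{\lambda_js_0}^{\lambda_jT}\frac{e^{-r}}{\sqrt r}\dd r\Big)^2
=\frac{\pi c^2}2\,(1-o(1))\qquad\text{as }\kappa\to\infty,
\]
while the cost is $c^2\log(\kappa\log^2\kappa)$. Under \eqref{H2}, quadratic wells
therefore satisfy $\beta\Ex^+/h\le(\frac1{2\pi}+o(1))\log\kappa$.
\end{rem}

\section{Convex wells of arbitrary shape}\label{sec:dim}

The control of the previous section pays the same amount for each doubling of
the force. Without a bound on $MR/h$ the number of doublings is unbounded, so we
now adapt the duration of each one to the well. We shall see that whenever a
sizeable cost produces almost no gain in the loss, there are two ways of
continuing that end at well separated points. By convexity, all the gradients met
later lie essentially on one side of a hyperplane in the first case, and on the
other side in the second. Choosing the smaller side reduces the volume available
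to future gradients. This can happen only $O(d\log 2d)$ times.

\subsection{Doubling the force}

\begin{defi}
A \emph{state} is a triple $P=(z,u,a)$ with $z\in\R^d$, $u>0$ and
$\frac12\le a\le1$, whose \emph{normal} $n(P)=\nabla L(z)/u$ satisfies
$|v-n(P)|\le a$. In particular $|n(P)|\le2$. We allow two operations on states.
\begin{itemize}
\item A \emph{raise} increases $a$, keeping it at most $1$. It has no cost.
\item A \emph{step} runs \eqref{ODE} from $z$ with the constant control $2u$. It
stops at the first time, possibly zero, at which either $|y|\le a$ or the cost
equals $1$. If $z'$ and $y'$ are the final values, the new state is $(z',2u,a')$
with $a'=\max\{a,|y'|\}$.
\end{itemize}
A \emph{descendant} of $P$ is a state obtained from it by finitely many
operations, possibly none.
\end{defi}

At the beginning of a step $y=\frac12v+\frac12(v-n(P))$, which has norm at most
$1$. By Lemma \ref{lem:mono}, $|y|\le1$ throughout the step, so the outcome is
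indeed a state.

\begin{lem}\label{lem:step}
A step from $(z,u,a)$ to $(z',2u,a')$, with cost $s\le1$ and displacement
$D=z'-z$, satisfies
\begin{equation}\label{step}
0\le a'-a\le2\big(L(z')-L(z)\big),\qquad v\cdot D\ge a|D|,\qquad
2u|D|\le s\le8u\,v\cdot D .
\end{equation}
\end{lem}

\begin{proof}
We may assume $s>0$. Write $\Delta=L(z')-L(z)$, and let $m$ be the root mean
square of $|y|$ over the step, so that $\int|\dot z|^2\dd t=sm^2$. During the step
$|y|$ is nonincreasing and lies in $[a,1]$. Hence $a'\le m\le1$. The
Cauchy--Schwarz inequality and \eqref{energy} give
\[
2u|D|\le sm,\qquad 2u\,v\cdot D=\Delta+sm^2 .
\]
By convexity, $\Delta\ge u\,n(P)\cdot D\ge u\,v\cdot D-au|D|$. Therefore
$2\Delta\ge\Delta+sm^2-asm$, that is,
\[
\Delta\ge sm(m-a)\ge\frac s2(a'-a)\ge0 .
\]
If $a'>a$, then $s=1$, so the first claim follows. Since $\Delta\ge0$, we also
have $2u\,v\cdot D\ge sm^2$. The last quantity is at least $2um|D|$ and at least
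$s/4$, which gives the remaining claims.
\end{proof}

Summing \eqref{step}, and recalling that the force doubles at each step, we see
that every descendant $(z',u',a')$ of $(z,u,a)$ satisfies
\begin{equation}\label{desc}
L(z')\ge L(z),\qquad v\cdot(z'-z)\ge a|z'-z|,\qquad|z'-z|\le\frac1u .
\end{equation}
If $n'$ is the normal of this descendant and $x$ is any point with $L(x)\le1$,
convexity gives
\begin{equation}\label{cut}
n'\cdot(x-z)\le\frac{L(x)-L(z')}{u'}+2|z'-z|\le\frac3u .
\end{equation}

Fix an integer $k\ge1$. To \emph{freeze} a state $(z,u,a)$ means to perform steps
until their total cost is at least $1$, and then $k$ further steps. If this
procedure terminates, it costs at most $k+2$. By the last inequality in
\eqref{step}, its outcome $(Z,U,\cdot)$ satisfies
\begin{equation}\label{freeze}
U\,v\cdot(Z-z)\ge2^{k-2}.
\end{equation}
For large $k$, \eqref{desc} then shows that all later motion is small compared
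with $|Z-z|$.

\subsection{Either the loss grows or the trajectory can be split}

\begin{lem}[Dichotomy]\label{lem:dich}
Let $0<\delta\le10^{-3}$ and $b=32\log_2(32/\delta)$. Let $P=(z_0,u_0,a)$ be a
state with $a\le3/4$. Call a descendant of $P$ \emph{affordable} if it can be
obtained with total cost at most $b+k+3$ and with raises of total size at most
$32\delta$. Then at least one of the following holds.
\begin{enumerate}
\item[\rm(G)] Some affordable descendant has loss at least $L(z_0)+\delta$.
\item[\rm(S)] There are affordable descendants $(Z,U,\cdot)$ and $(Z',U',\cdot)$,
and a descendant of $P$ with normal $n_*$, such that $w=Z'-Z$ satisfies
\[
\min\{U,U'\}\,|w|\ge2^{k-3}\delta,\qquad|n_*\cdot w|\ge\frac\delta2|w| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Assume that (G) fails. By \eqref{step}, every affordable descendant $(z',u',a')$
then has $a'\le a+34\delta<4/5$, and hence $u'\le5|\nabla L(z')|$. As $z'$ lies in
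a fixed sublevel set, these forces are bounded. A sequence of steps can thus
remain affordable only for finitely many steps. This shows that the procedures
below terminate, and that their raises are allowed.

\smallskip
\noindent{\bf Step 1.} {\it The first branch.} Raise $P$ by $16\delta$, and call
the result $P_0$. Perform steps $P_0\to\dots\to P_J$ until their total cost first
reaches at least $b$. Then freeze $P_J$, continuing the numbering up to the final
state $P_I=(Z,U,\cdot)$. All these states are affordable. Write
\[
P_j=(z_j,u_j,a_j),\qquad n_j=n(P_j),\qquad\ell_j=v\cdot(Z-z_j).
\]
By \eqref{desc} and \eqref{freeze}, the sequence $\ell_j$ is nonincreasing,
$\ell_I=0$, and
\begin{equation}\label{ell}
|Z-z_j|\le2\ell_j\quad(j\le I),\qquad U\ell_j\ge2^{k-2}\quad(j\le J).
\end{equation}

\noindent{\bf Step 2.} {\it There is an index $j<J$ such that}
\begin{equation}\label{tangent}
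n_j\cdot(Z-z_j)\le\delta\ell_j .
\end{equation}
Suppose not. Divide $\{0,\dots,J-1\}$ into blocks according to the value of
$\lfloor\log_2\ell_i\rfloor$, and let $\mathcal J$ consist of the last index of
each block. By \eqref{step}, the step $P_i\to P_{i+1}$ costs at most
$8u_i(\ell_i-\ell_{i+1})$. The steps starting in the block that ends at $j$
therefore cost at most $16u_j\ell_j$ in total. Hence
\[
b\le16\sum_{j\in\mathcal J}u_j\ell_j .
\]
For $j\in\mathcal J$, let $j'>j$ be the first index with
$\ell_{j'}\le\delta\ell_j/8$. By convexity, \eqref{ell} and the failure of
\eqref{tangent},
\[
L(z_{j'})-L(z_j)\ge u_j\,n_j\cdot(z_{j'}-z_j)
\ge u_j(\delta\ell_j-4\ell_{j'})\ge\frac\delta2\,u_j\ell_j .
\]
If $j\le i<j'$, then $\ell_i\le\ell_j<8\ell_i/\delta$. For a given $i$, at most
$\log_2(8/\delta)+2=\log_2(32/\delta)$ elements $j$ of $\mathcal J$ have this
property. All increments $L(z_{i+1})-L(z_i)$ are nonnegative, so
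\[
b\le\frac{32}\delta\sum_{j\in\mathcal J}\big(L(z_{j'})-L(z_j)\big)
\le\frac{32}\delta\log_2\Big(\frac{32}\delta\Big)\big(L(Z)-L(z_0)\big)<b,
\]
which is absurd.

\smallskip
\noindent{\bf Step 3.} {\it The second branch.} Fix $j<J$ satisfying
\eqref{tangent}. Raise $P_j$ by $16\delta$ and freeze the result. This gives an
affordable state $(Z',U',\cdot)$. Write
\[
Z-z_j=\rho e,\qquad Z'-z_j=\rho'e',\qquad|e|=|e'|=1,\qquad\rho,\rho'\ge0 .
\]
By \eqref{ell} and \eqref{freeze},
\begin{equation}\label{far}
U\rho\ge2^{k-2},\qquad U'\rho'\ge2^{k-2}.
\end{equation}
By \eqref{desc}, $v\cdot e\ge a_j$ and $v\cdot e'\ge a_j+16\delta$. Moreover
$|v-n_j|\le a_j$ and $|v-n_0|\le a\le a_j-16\delta$. Together with
\eqref{tangent}, these facts give
\begin{equation}\label{three}
n_0\cdot e\ge16\delta,\qquad n_j\cdot e'\ge16\delta,\qquad n_j\cdot e\le\delta .
\end{equation}
We need one more inequality. By Cauchy--Schwarz,
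\[
|3e-e'|+3|e+e'|\le2\big(|3e-e'|^2+3|e+e'|^2\big)^{1/2}=8 .
\]
Thus $n_0\cdot(3e-e')+3n_j\cdot(e+e')\ge v\cdot(6e+2e')-8a_j\ge0$, that is,
\begin{equation}\label{four}
n_0\cdot e'\le3\,(n_0\cdot e+n_j\cdot e+n_j\cdot e').
\end{equation}

\noindent{\bf Step 4.} {\it Separation of the branches.} Let
$w=Z'-Z=\rho'e'-\rho e$ and $\rho_*=\max\{\rho,\rho'\}$. We claim that
\begin{equation}\label{detect}
|n_*\cdot w|\ge\delta\rho_*\qquad\text{for }n_*=n_j\text{ or for }n_*=n_0 .
\end{equation}
Suppose that $n_j\cdot w<\delta\rho_*$. By \eqref{three},
\[
16\delta\rho'\le\rho'\,n_j\cdot e'<2\delta\rho_* .
\]
It follows that $\rho_*=\rho$ and $\rho'<\rho/8$. Now \eqref{four} and
\eqref{three} yield
\[
-n_0\cdot w=\rho\,n_0\cdot e-\rho'\,n_0\cdot e'
\ge\frac58\rho\,n_0\cdot e-\frac38\delta\rho-6\delta\rho\ge\delta\rho .
\]
This proves \eqref{detect}. Since $|w|\le2\rho_*$, we obtain the second
inequality in (S). Since $|n_*|\le2$, we also have $|w|\ge\delta\rho_*/2$, and the
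first inequality in (S) follows from \eqref{far}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:dim} and Corollary \ref{cor}}

\noindent{\it Proof of Theorem \ref{thm:dim}.} By Lemma \ref{lem:control}, it
suffices to prove that $\Cost(h)\le Cd\log^2(2d)\,h$ for all $L$ and $h$. Replacing
$L(x)$, $z$, $u$ by $c^{-2}L(cx)$, $z/c$, $u/c$ divides both losses and costs by
$c^2$. We may therefore assume that $h=10^{-3}$. Set
\[
\delta=\frac{c_0}{d\log(2d)},\qquad r=\frac\delta{10d},\qquad
k=\Big\lceil\log_2\frac{24}{\delta r}\Big\rceil,\qquad S=6d\log\frac2r .
\]
We choose the universal constant $c_0>0$ so small that $\delta\le10^{-3}$ and
$32\delta S\le1/5$ for every $d$. With $b$ as in Lemma \ref{lem:dich}, let
\[
\Cost_0=h+\Big(\frac h\delta+S+1\Big)(b+k+3)=O\big(d\log^2(2d)\big).
\]
We show that $\Cost(h)\le\Cost_0$. Suppose instead that every point reachable
from $0$ with cost at most $\Cost_0$ lies in $\Omega$.

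\smallskip
\noindent{\bf Step 1.} {\it The induction.} We apply Lemma \ref{lem:dich}
repeatedly. After $i_G$ stages of type (G) and $i_S$ stages of type (S), we shall
have a state $P=(z,u,a)$ and a compact convex set $\N$ with these properties:
\begin{enumerate}
\item[a)] $z$ is reachable from $0$ with cost at most $h+(i_G+i_S)(b+k+3)$;
\item[b)] $i_G\delta\le L(z)<h$ and $a\le\frac12+2L(z)+32\delta(i_G+i_S)$;
\item[c)] $\N$ contains $B_r$ and the normals of all descendants of $P$, and
$|\N|\le(5/6)^{i_S}|B_2|$.
\end{enumerate}
To start, take $\N=B_2$ and the state with $a=\frac12$ provided by Lemma
\ref{lem:start} for $\gamma=\frac14$.

Property b) gives $i_G\le h/\delta$. Property c) gives $(r/2)^d\le(5/6)^{i_S}$,
whence $i_S\le S$. The number of stages is thus bounded. We will have a
contradiction if we show that one more stage is always possible.

These bounds give $a\le\frac12+34h+\frac15<\frac34$, so Lemma \ref{lem:dich}
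applies to $P$. They also show that every affordable descendant of $P$ is
reachable with cost at most $\Cost_0$, and hence lies in $\Omega$. In case (G) we
move to the descendant provided by the lemma and keep $\N$. Properties a)--c) are
preserved, by \eqref{step}.

\smallskip
\noindent{\bf Step 2.} {\it The cut.} In case (S), our choice of $k$ gives
$\min\{U,U'\}|w|\ge3/r$. Put $\hat w=w/|w|$ and
\[
\N^-=\{n\in\N:n\cdot\hat w\le r\},\qquad\N^+=\{n\in\N:n\cdot\hat w\ge-r\}.
\]
Both sets contain $B_r$. By \eqref{cut} with $x=Z'$, the normals of all
descendants of $(Z,U,\cdot)$ lie in $\N^-$. In the same way, those of all
descendants of $(Z',U',\cdot)$ lie in $\N^+$.

Let $F=\N^-\cap\N^+$ and $F'=(1-\frac1{2d})F+\frac1{2d}n_*$. Since $n_*\in\N$, we
have $F'\subset\N$. Every $n\in F'$ satisfies
\[
|n\cdot\hat w|\ge\frac\delta{4d}-r>r,
\]
so $F'$ and $F$ are disjoint. Moreover $|F'|=(1-\frac1{2d})^d|F|\ge\frac12|F|$.
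Therefore $|F|\le\frac23|\N|$, and
\[
\min\{|\N^-|,|\N^+|\}\le\frac{|\N|+|F|}2\le\frac56|\N| .
\]
We keep the smaller of the two sets and move to the corresponding state. By
\eqref{step} and \eqref{desc}, properties a)--c) are again preserved. This is the
desired contradiction.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor}.} Let $\kappa$ be large and
$\gamma=1/\log\kappa$. Theorem \ref{thm:kappa} and \eqref{MR} give
\[
K(d,\kappa)\le\tfrac14\log\kappa+\log\log\kappa+O(1)\qquad\text{for all }d.
\]
Next, use Theorem \ref{thm:lower} with the same $\gamma$ in dimension
$d_0=\lceil(\log\kappa)^{3/2}\rceil$, and extend the example to any $d\ge d_0$.
Since $d_0\tanh(t/d_0)\ge t-t^3/(3d_0^2)$ for $t\ge0$, we obtain
\[
K(d,\kappa)\ge\tfrac14\log\kappa-\tfrac78\log\log\kappa-O(1).
\]
For fixed $d$, letting first $\kappa\to\infty$ and then $\gamma\to0$ in Theorem
\ref{thm:lower} gives $K(d,\infty)\ge d$. The remaining inequality is Theorem
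\ref{thm:dim}.\qed

\section{Some conclusions and open questions}\label{sec:open}

Under the hypothesis of \cite{BBI}, the product of slope and radius is the correct
worst-case size of the exit exponent, even for quadratic losses. If the noise
contains a fixed direction, the depth becomes the relevant quantity again. The
Kramers exponent must then be multiplied by a factor that is logarithmic in the
conditioning and at most nearly linear in the dimension.

\medskip
\noindent\textbf{Open Questions.}

\smallskip
\noindent i) \textbf{The exact dependence on the dimension.} Our bounds on
$K(d,\infty)$ differ by a factor of order $\log^2(2d)$. Is $K(d,\infty)=O(d)$, or
even $K(d,\infty)=d$?

\smallskip
\noindent ii) \textbf{Fixed learning rates.} Unlike \eqref{BBIbound}, Theorems
\ref{thm:kappa} and \ref{thm:dim} concern the limit $\varepsilon\to0$. It would be
useful to have bounds with the same exponents and explicit prefactors for all
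$\varepsilon>0$.

\smallskip
\noindent iii) \textbf{Non-convex basins.} Convexity enters in Lemma
\ref{lem:mono} and throughout Section \ref{sec:dim}. We do not know the
corresponding worst-case factors for a whole basin of attraction bounded by
saddle points.

\smallskip
\noindent iv) \textbf{The discrete iteration.} All our statements are about the
diffusion \eqref{SDE}. The actual iteration has bounded noise, and it can stay
forever in a well that the diffusion leaves \cite{SZ}. Which conditions on the
sample gradients yield discrete versions of the upper bounds?

\appendix
\section{From subsolutions and controls to exit times}

The two arguments below are standard in the theory of small random perturbations
\cite{FW}. We include them to show that they need no ellipticity.

\medskip
\noindent{\it Proof of Lemma \ref{lem:sub}.} Fix $c\in(0,1)$ and $\gamma>0$. Let
$w=e^{cV/\varepsilon^2}$ and $C_V=1+\max_{\overline\Omega}|\tr(QD^2V)|$. By
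\eqref{HJ},
\[
\A w\le\Big(C_V-\frac{c(1-c)}{\varepsilon^2}\,\nabla L\cdot\nabla V\Big)w
\qquad\text{in }\overline\Omega .
\]
The function $\nabla L\cdot\nabla V$ is nonnegative in $\overline\Omega$, and it
is bounded below by a positive constant on the compact set
$\overline\Omega\cap\{V\ge\gamma\}$. For small $\varepsilon$ we thus have
$\A w\le C_Ve^{c\gamma/\varepsilon^2}$ in $\overline\Omega$. Either
$\EE[\tau^0]=\infty$, or Dynkin's formula gives
\[
e^{c\min_{\partial\Omega}V/\varepsilon^2}-1\le C_V\,e^{c\gamma/\varepsilon^2}\,\EE[\tau^0].
\]
Hence $\Ex^-\ge c(\min_{\partial\Omega}V-\gamma)$. Let $c\to1$ and
$\gamma\to0$.\qed

\medskip
\noindent{\it Proof of Lemma \ref{lem:control}.} Fix a control of cost $s$ that
steers $0$ to a point $z_*$ with $L(z_*)\ge h'$. Let
$2r=\operatorname{dist}(z_*,\Omega)>0$.

The unforced flow from $x\in\Omega$ satisfies $L(z(t))\le R^2/(2t)$. This follows
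from $\frac{\mathrm d}{\mathrm dt}|z|^2\le-2L(z)$ and the decrease of $L(z(t))$.
At some time independent of $x$, the flow is therefore in $B_r$. Wait until that
time and then apply the fixed control. Call the resulting control $u$ and its
duration $T$. Since $\nabla L$ is monotone, the distance between two solutions of
\eqref{ODE} with the same control does not increase. Thus the solution $z^x$
starting from any $x\in\Omega$ satisfies
$\operatorname{dist}(z^x(T),\Omega)\ge r$.

Hypothesis \eqref{H2} means that $|v\cdot p|\le\beta^{-1/2}|\Sigma(x)^Tp|$ for all
$p\in\R^d$ and $x\in\Omega$. The equation $\Sigma(x)\zeta=v$ is therefore
solvable. Its solution $\zeta(x)$ of least norm is Borel measurable and satisfies
$|\zeta|^2\le1/\beta$. Write $\tau=\tau^x$ and define
\[
\theta_t=\frac{u(t)\,\zeta(X_t)}{\sqrt2\,\varepsilon}\,\mathbf 1_{\{t<\tau\}},
\qquad\text{so that}\qquad
\int_0^T|\theta_t|^2\dd t\le\Theta:=\frac s{2\beta\varepsilon^2}.
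\]
By Girsanov's theorem, $\widetilde W_t=W_t-\int_0^t\theta$ is a Brownian motion on
$[0,T]$ under an equivalent probability $\widetilde\PP$, with
\[
\frac{\mathrm d\PP}{\mathrm d\widetilde\PP}
=\exp\Big(-\int_0^T\theta_t\cdot\mathrm d\widetilde W_t
-\frac12\int_0^T|\theta_t|^2\dd t\Big).
\]
Under $\widetilde\PP$, and up to time $\tau$, the drift of $X$ is
$-\nabla L(X)+uv$. It\^o's formula and the monotonicity of $\nabla L$ give
\[
r^2\,\widetilde\PP(\tau>T)\le\widetilde\EE\,|X_{T\wedge\tau}-z^x(T\wedge\tau)|^2
\le2\varepsilon^2T\max_{\overline\Omega}\tr Q .
\]
For small $\varepsilon$ we get $\widetilde\PP(\tau>T)\le\frac14$, uniformly in
$x$. By Chebyshev's inequality, the stochastic integral above exceeds
$2\sqrt\Theta$ with $\widetilde\PP$-probability at most $\frac14$. Therefore
\[
\PP(\tau^x\le T)\ge\tfrac12\,e^{-\Theta/2-2\sqrt\Theta}\qquad\text{for all }x\in\Omega .
\]
The Markov property at the times $T,2T,\dots$ yields
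$\EE[\tau^x]\le2Te^{\Theta/2+2\sqrt\Theta}$. Hence $\Ex^+\le s/(4\beta)$, and we
take the infimum over controls.\qed

\end{document}
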